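# On the Data Complexity of Coupled Credal Networks: A Dichotomy for Equality-Free Two-Variable Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A relational credal network with coupled parameters stands for a family of relational Bayesian networks, one for each choice of probability values inside given intervals. Here we study data complexity one network at a time. Fix any such network, with arbitrary rational intervals, whose definitions are in two-variable logic without equality or named individuals, over relations of arity at most two. Let queries and evidence be conjunctions of ground literals. We prove that comparing an upper probability with a threshold is either polynomial or #P-hard under Turing reductions. Which case holds does not depend on the width or position of the nondegenerate intervals. The central tool is an algorithm that recovers the exact dependence of a probability on the parameters from the upper probabilities of suitably padded queries.

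**Keywords.** Credal networks, Two-variable logic, Data complexity, Dichotomy, Counting.

## 1 Introduction

A relational credal network combines logical definitions with interval-valued assessments. Cozman and Mauá [7] distinguished two readings of an interval: under *coupled* parameters all groundings of a relation share one unknown probability, while under *decoupled* parameters each grounding has its own. They analyzed the data complexity of first-order logic as a whole, and asked about fragments such as description and modal logics. A result about a language describes its hardest networks. A modeler, however, wants to know the cost of inference in the particular network at hand.

The closest published answers concern probabilistic databases. Dalvi and Suciu [9] showed that every union of conjunctive queries is either polynomial or #P-hard, and Kenig and Suciu [15] kept this dichotomy with fixed probability values. Gribkoff et al. [12] treated a class of sentences with negation. Ceylan et al. [6] carried the dichotomy of [9] to interval-valued facts, where monotonicity places the optimum at the endpoints. For two-variable logic, sharp inference is polynomial without evidence [2, 21] and with binary evidence of bounded treewidth [16].

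In this paper we prove a dichotomy for all coupled two-variable credal networks without equality or named individuals, over relations of arity at most two, when queries and evidence are conjunctions of literals (Theorem 4). Negation and quantifier nesting are unrestricted, so $\mathcal{EL}$, $\mathcal{ALC}$ and basic modal logic are covered. The intervals are arbitrary and are fixed with the network.

A classification of sharp networks would not by itself give this result. A credal network may be hard although every choice of endpoints is trivial. Conversely, maximization may erase the hardness of its members. Moreover, counting reductions combine exact probabilities linearly, whereas an upper probability is a maximum attained at an unknown point. We overcome this by reconstructing polynomials from their weighted maxima (Theorem 1). That method also applies to networks with any number of variables, provided their quantifiers are relativized to a sharp unary relation (Theorem 2).

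Section 2 gives definitions and examples. Section 3 presents the reconstruction, and Section 4 studies sums with signed weights. Section 5 proves the dichotomy.

## 2 Coupled Networks and Their Polynomials

We use the specification framework of [7]. A network $\mathcal N$ has finitely many relations, ordered acyclically. Each relation is either *defined*, by an equivalence with a function-free first-order formula in earlier relations, or is a *root*, with a rational interval $[\alpha,\beta]$ for its probability. A root is *imprecise* if $\alpha<\beta$, and *sharp* otherwise. We regard the sharp values 0 and 1 as definitions.

A network is *two-variable* if its relations have arity at most two and its formulas use only the logical variables $x$ and $y$, with neither equality nor named individuals. The variables may be quantified repeatedly.

Let $\Theta$ be the product of the intervals of the imprecise roots. Given $\theta\in\Theta$ and a domain $\{1,\dots,N\}$, the distribution $\mathbb P_\theta$ makes all ground root atoms independent, and gives each atom of the $i$th imprecise root probability $\theta_i$. For conjunctions $Q$ and $E$ of ground literals, on roots or defined relations,

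$$\overline{\mathbb P}(Q|E)=\sup\{\mathbb P_\theta(Q|E):\theta\in\Theta,\ \mathbb P_\theta(E)>0\}.$$

Passing to the convex hull does not change this value. The proof of Theorem 5 in [7] inspects only the vertices of $\Theta$, but interior points matter: $\mathbb P_\theta(X(1)\wedge\neg X(2))=\theta(1-\theta)$. We do not use that theorem.

We consider two problems for a fixed $\mathcal N$, with $N\ge1$ in unary:

- $\mathsf{UP}(\mathcal N)$: given $N$, $Q$, $E$ and a rational $\gamma$, decide whether $\overline{\mathbb P}(Q|E)>\gamma$. The answer is NO if $E$ is impossible.
- $\mathsf{POLY}(\mathcal N)$: given $N$ and $E$, output the polynomial $\theta\mapsto\mathbb P_\theta(E)$.

Queries are conjunctions as in [8], whereas in [7] a query is one literal. All our reductions are polynomial-time Turing reductions, so #P-hardness and PP-hardness coincide.

**Proposition 1** *For every network, $\mathsf{UP}(\mathcal N)$ reduces to $\mathsf{POLY}(\mathcal N)$, which is in $\mathsf{FP}^{\#\mathsf P}$.*

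*Proof.* We must decide whether $\mathbb P_\theta(Q\wedge E)-\gamma\mathbb P_\theta(E)$ is positive somewhere in $\Theta$. In fixed dimension this takes polynomial time, as does finding a rational point where it is positive [1]. To compute $\mathbb P_\theta(E)$, count the interpretations of the roots that satisfy $E$ and have a prescribed number of true atoms in each root. □

The converse reduction is the difficult one. The next result shows that it is not automatic, and explains why we allow conjunctions in queries.

**Proposition 2** *Let $\mathcal N$ have roots $X,Y,Z$, each with interval $[0,1]$, and the definition $H\Leftrightarrow\exists x\exists y:X(x)\wedge Y(x,y)\wedge Z(y)$. Then $\mathsf{POLY}(\mathcal N)$ is #P-hard, but $\mathsf{UP}(\mathcal N)$ restricted to one-literal queries is polynomial.*

*Proof.* With $Y$ observed and all parameters $1/2$, the probability of $\neg H$ counts the independent sets of a bipartite graph, which is #P-hard [19].

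Now substitute the observed roots into $H$. We get a monotone DNF whose terms have at most one atom from each relation. The answer is immediate if $H$ is constant or unobserved, or if the queried atom is observed. Otherwise the query is $V$ or $\neg V$ for a root atom $V$, say with parameter $\theta_1$.

Given $\neg H$, the query $\neg V$ has probability 1 at $\theta=(0,0,0)$. The query $V$ is impossible if $V$ alone is a term; otherwise it has probability $\theta_1$ at $(\theta_1,0,0)$, for every $\theta_1<1$. Given $H$, the query $V$ has probability 1 at $(1,1,1)$. The query $\neg V$ has probability 1 at $(0,1,1)$ if some term avoids the relation of $V$.

In the remaining case, for each unobserved atom $U$ of that relation, let $p_U(\theta_2,\theta_3)$ be the probability that some term containing $U$ has all its other atoms true. These terms share only $U$, so $p_U$ is easy to compute. The union bound gives $\mathbb P_\theta(V|H)\ge p_V/\sum_Up_U$, with equality in the limit $\theta_1\to0$. So it suffices to test an explicit polynomial inequality in two variables. □

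## 3 Recovering Polynomials from Upper Probabilities

Let $J$ be a consistent conjunction of literals, and let $J_0$ be its part on roots. Suppose $J$ leaves $D_i$ atoms of the $i$th imprecise root unspecified. Then $p(\theta)=\mathbb P_\theta(J)/\mathbb P_\theta(J_0)$ has the form

$$p(\theta)=\sum_{0\le k\le D}c_k\,\theta^k(1-\theta)^{D-k},\qquad 0\le c_k\le 2^{\sum_iD_i},\tag{1}$$

in multi-index notation, and a common denominator of the $c_k$ is known. Parameters with $D_i=0$ do not occur, and we ignore them.

Suppose $J_0$ has at least $R_i$ literals of each sign for each remaining parameter $i$. For an integer vector $0\le a\le R$, form a query from the defined literals of $J$, together with $a_i$ positive and $R_i-a_i$ negative literals of the $i$th root. Use the rest of $J_0$ as evidence. By continuity, the upper probability is

$$M(a)=\max_{\theta\in\Theta}\ \theta^a(1-\theta)^{R-a}\,p(\theta).\tag{2}$$

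These maxima determine $p$ efficiently. It will be essential that $R$ need only exceed $D$ by a factor that depends on the dimension of a known space containing $p$.

**Theorem 1** *Fix a rational box $\Theta\subseteq[0,1]^r$ with nonempty interior. There are a constant $C$ and a polynomial-time algorithm as follows. The algorithm receives positive integers $D_i,R_i$ in unary, and a basis of an $L$-dimensional space $\mathcal V$ of rational polynomials of degree at most $D_i$ in $\theta_i$, where*

$$\sqrt{R_iR_j}\ \ge\ C\,L^2D_i\quad\text{for all } i,j.$$

*For an unknown $p\in\mathcal V$ of the form (1), it receives a common denominator of the $c_k$, and may ask whether $M(a)>\gamma$. It outputs $p$.*

*Proof.* We write "poly" for polynomial bounds in the input size. Implicit constants depend only on $\Theta$. We have $p=0$ exactly when $M(0)=0$, so assume $p\ne0$. Then $M(a)\ge2^{-\rm poly}$, and binary search gives $M(a)$ with any exponentially small relative error. This already settles the case $r=0$.

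*Step 1: the maximizers.* Let $A$ be the set of integer vectors $a$ with each $a_i/R_i$ in the middle third of the $i$th interval. Then $|A|=\Omega(\prod_i R_i)$. With $\eta_i=\ln(\theta_i/(1-\theta_i))$, the logarithm of the objective in (2) is $\langle a,\eta\rangle+f(\eta)$, where

$$f(\eta)=\ln\sum_kc_ke^{\langle k,\eta\rangle}-\sum_i(R_i+D_i)\ln(1+e^{\eta_i}).$$

Let $a$ be in $A$ or adjacent to it. The objective vanishes on the boundary of $[0,1]^r$, and its critical points satisfy $a_i\le(R_i+D_i)\theta_i\le a_i+D_i$. So, for large $C$, its maximum over $[0,1]^r$ is attained in the middle half of each interval, and equals $M(a)$. Choose a maximizer $\theta(a)$, with coordinates $\eta(a)$.

The first term of $f$ is convex and $D_i\le R_i$, so

$$f(\eta+h)\ge f(\eta)+\langle\nabla f(\eta),h\rangle-\sum_iR_ih_i^2/4.$$

Use $\nabla f(\eta(a))=-a$ and $h_i=2(a'_i-a_i)/R_i$ to obtain

$$\ln M(a')\ge\ln M(a)+\langle a'-a,\eta(a)\rangle+\sum_i(a'_i-a_i)^2/R_i.$$

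Applying this in both directions, and using Cauchy–Schwarz for the second line, gives

$$\eta_i(a)\le\ln\frac{M(a+e_i)}{M(a)}\le\eta_i(a+e_i),\tag{3}$$

$$\sum_i\frac{(a'_i-a_i)^2}{R_i}\le\sum_iR_i\,(\eta_i(a')-\eta_i(a))^2.\tag{4}$$

For $a\in A$, compute a rational point $x_a$ whose $i$th log-odds is within $1/R_i$ of the middle term of (3). The differences $\eta_i(a+e_i)-\eta_i(a)$ are nonnegative and telescope along lines of $A$. Hence the average of $|x_{a,i}-\theta_i(a)|$ is $O(1/R_i)$.

Put $\varepsilon=1/(32L)$. By Markov's inequality there is $\kappa=O(L)$, with $\kappa\ge1$, such that all but $\varepsilon|A|/2$ indices satisfy

$$|x_{a,i}-\theta_i(a)|\le\delta_i:=\kappa/\sqrt{R_iR_{\min}}\quad\text{for all } i.$$

*Step 2: signs.* We claim that every nonzero $q\in\mathcal V$ satisfies

$$q(x_a)\,q(\theta(a))>0\quad\text{for all but at most }\varepsilon|A|\text{ indices }a.\tag{5}$$

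Cover $[0,1]^r$ by a grid with sides $\delta_i$, shifted so that no vertex is a zero of $q$. Note that $D_i\delta_i=O(1/(CL))$. If a cell contains a zero, take a face of least dimension that does. Its relative boundary has no zero, so the face contains a whole connected component of the zero set of $q$ within the affine hull of the face.

In fixed dimension, the real zero set of a polynomial with degree bounds $D_i\ge1$ has $O(\prod_i D_i)$ components; this is the bound by the volume of the Newton polytope [20]. So the number of cells containing a zero is

$$O\Big(\sum_{\emptyset\ne S\subseteq\{1,\dots,r\}}\ \prod_{i\in S}D_i\prod_{i\notin S}\delta_i^{-1}\Big)=O\Big(\frac1{CL}\prod_i\delta_i^{-1}\Big).$$

If $\theta(a)$ and $\theta(a')$ share a cell, (4) gives $|a'_i-a_i|=O(R_i\delta_i)$. As $R_i\delta_i\ge1$, each cell receives $O(\prod_i R_i\delta_i)$ indices. Thus only a fraction $O(1/(CL))$ of the points $\theta(a)$ lie in or next to a cell containing a zero. For large $C$ this is at most $\varepsilon/2$, and (5) follows. In particular, a member of $\mathcal V$ is determined by its values at any half of the $x_a$.

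*Step 3: balancing.* We rescale so that no few points dominate; the idea comes from Forster's radial isotropy [11]. Let $v_a\in\mathbb Q^L$ be the values of the basis at $x_a$. Start with weights $w_a=1$, and let $H=\sum_aw_a^2v_av_a^{\mathsf T}$. While some $a$ has $w_a^2v_a^{\mathsf T}H^{-1}v_a>8L/|A|$, halve $w_a$.

Each halving multiplies $\det H$ by at most $e^{-6L/|A|}$. So it decreases

$$\ln\det H-\frac{4L}{|A|}\sum_a\ln w_a$$

by at least $3L/|A|$. This potential starts below poly and stays above $-$poly. Indeed, let $w_*$ be a median weight. The heavier half of the vectors contains a basis, so $\det H\ge w_*^{2L}2^{-\rm poly}$ by Cauchy–Binet, while $\sum_a\ln w_a\le(|A|/2)\ln w_*$. Hence the process stops in polynomial time.

For $q\in\mathcal V$ write $q_a=w_aq(x_a)$ and $\ell(q)=\sum_aq_a$. The stopping condition gives $q_a^2\le(8L/|A|)\sum_bq_b^2$, and therefore $\max_a|q_a|\le(8L/|A|)\sum_b|q_b|$. If $q\ge0$ at every $\theta(a)$, then by (5) the negative terms carry at most a quarter of $\sum_a|q_a|$. In that case

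$$\ell(q)\ge\tfrac12\sum_aw_a|q(x_a)|.\tag{6}$$

*Step 4: optimization.* For a small rational $\xi>0$, compute rationals $\widetilde M(a)\in[M(a),(1+\xi)M(a)]$. Within a ball of radius $2^{\rm poly}$ known to contain $p$, consider the convex set of those $p'$ in the real span of $\mathcal V$ with

$$\theta^a(1-\theta)^{R-a}p'(\theta)\le\widetilde M(a)\quad\text{for all }a\in A,\ \theta\in\Theta.$$

It contains $p$ and a ball of radius $2^{-\rm poly}$ about 0. A violated constraint can be found as in Proposition 1. So the ellipsoid method [13] finds a rational member $p'$ with $\ell(p')\ge\ell(p)-\xi$.

The polynomial $q=(1+\xi)p-p'$ is nonnegative at every $\theta(a)$, and $\ell(q)\le\xi(\ell(p)+1)$. By (6) and Cramer's rule, the coefficients of $p'$ in the basis used in (1) are within $2^{\rm poly}\xi$ of the $c_k$, where poly does not depend on $\xi$. Take $\xi$ exponentially small and round. □

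Call a network *relativized* if it has a sharp unary root $U$ such that every quantifier has the form $\exists y:U(y)\wedge\cdots$ or $\forall y:U(y)\to\cdots$. Arities, the number of variables and the use of equality are unrestricted.

**Theorem 2** *For every relativized network, $\mathsf{UP}(\mathcal N)$ and $\mathsf{POLY}(\mathcal N)$ reduce to each other.*

*Proof.* By Proposition 1 we need only compute $\mathbb P_\theta(J)$ using $\mathsf{UP}(\mathcal N)$. Splitting into cases, assume $J$ specifies all roots of arity zero. Let $\mathcal V$ consist of all polynomials with degrees at most $D_i$, and let every $R_i$ equal $R=\lceil CL^2\max_iD_i\rceil$.

Add $2R$ individuals on which $U$ is false. Specify all new root atoms, using at least $R$ literals of each sign for each imprecise root of positive arity. No quantifier sees the new individuals, so $p$ and $D$ are unchanged. Apply (2) and Theorem 1. □

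In a general two-variable network, new individuals interact with all the old ones. They change the polynomial and raise its degree. We deal with this in Section 5, after some preparation.

## 4 Sums with Signed Weights

In this section $\mathbb F$ is a field of rational functions over $\mathbb Q$ in a fixed number of variables. Linear algebra over $\mathbb F$ takes polynomial time. For use in proofs, we order $\mathbb F$ by sending its variables to algebraically independent numbers in $(0,1)$.

We first show that linear combinations of instances can force hidden states. Results of this kind go back to Lovász [18] and to Cai and Govorov [5]. We need a version in which no pair of elements has to be free of interaction.

**Lemma 1** *Consider finitely many finite sets $K'$, each with a map $v$ from its ordered pairs to a common space $\mathbb F^h$. Assume that $v(r,s)$ arises from $v(s,r)$ by a fixed permutation of coordinates, and that no two distinct nonzero values of these maps are proportional. Let $K$ be a largest set. Assume that $v$ is nonzero on $K$, and that any $s\neq s'$ in $K$ have $v(s,r)\ne v(s',r)$ for some $r\in K$.*

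*Fix $\Delta$, take $b$ large enough, and let $B=K\times\{1,\dots,b\}$. Reserve any pairs of $B$, at most $\Delta$ at each element. Then there are linear functionals $\lambda_{xy}$, one for each unreserved pair $x<y$, with the following property. For $\sigma:B\to K'$, the product $\prod\lambda_{xy}(v(\sigma x,\sigma y))$ is 1 if $\sigma(s,i)=\psi(s)$ throughout, for a bijection $\psi:K\to K'$ preserving $v$. Otherwise the product is 0.*

*Proof.* For $x=(s,i)$ and $y=(r,j)$, call $v(s,r)$ the right value. Choose one of the finitely many other values uniformly at random, if there is any. Let $\lambda_{xy}$ be 1 on the right value and 0 on the chosen one. A map $\sigma$ with wrong values on $w$ unreserved pairs has a nonzero product with probability at most $\rho^w$, for a constant $\rho<1$.

Given $\sigma$, let $\psi(s)$ be a most frequent value of $\sigma(s,\cdot)$. If $\psi$ does not preserve $v$, then $w=\Omega(b^2)$, and there are only $2^{O(b)}$ maps $\sigma$.

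If $\psi$ preserves $v$, it is injective, hence bijective. Suppose $j\ge1$ elements deviate from $\psi$. Each has the form $(s,i)$ with value $\psi(s')$, where $s'\neq s$. Choose $r$ that distinguishes $s$ from $s'$. The element then forms at least $b/|K|-\Delta$ wrong pairs with nondeviating copies of $r$. There are $O((|K|^2b)^j)$ such maps.

So the expected number of unwanted maps with nonzero product tends to 0 as $b$ grows. □

We call $B$ an *anchor*. A new element can be *tied* to $s\in K$ as follows. For each $s'\ne s$, join it to a separate copy of a distinguishing state $r$, by a functional that is 1 on $v(s,r)$ and 0 on $v(s',r)$. When the anchor follows $\psi$, these factors multiply to 1 if the new element has state $\psi(s)$, and to 0 otherwise.

We also use a standard form of interpolation, which we call *inversion*. Let $A$ be a fixed invertible matrix, and let $\Phi$ be an unknown polynomial of degree at most $n$ in the entries of a matrix. The map $\Phi(X)\mapsto\Phi(AX)$ is invertible on a space of dimension $n^{O(1)}$. Its characteristic polynomial gives a recurrence for $\Phi(A^t)$ that can be run backwards. Thus polynomially many values with $t\ge1$ yield $\Phi(A^{-1})$.

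Finally we recall two results on constraint satisfaction. An instance of $\#\mathsf{CSP}(\mathcal F)$ is a product $F(x_1,\dots,x_n)$ of functions from $\mathcal F$, and the task is to sum it. Let $F^{[t]}$ be the sum of $F$ over $x_{t+1},\dots,x_n$. Its *rows* are the vectors $F^{[t]}(x_1,\dots,x_{t-1},\cdot)$, and $\Omega_t$ relates two prefixes when their rows are nonzero and proportional. A *Mal'tsev operation* satisfies $\varphi(a,b,b)=\varphi(b,b,a)=a$, and acts on tuples coordinatewise.

- **Cai and Chen [4]** (Block Orthogonality and Mal'tsev conditions). Let $\mathcal F$ be a finite set of rational-valued functions on a finite domain, with $\#\mathsf{CSP}(\mathcal F)$ not #P-hard. Then, in every instance, any two rows of $F^{[t]}$ are linearly dependent or orthogonal. Moreover, one Mal'tsev operation preserves the supports of all $F^{[t]}$ and all relations $\Omega_t$, in all instances.
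- **Bulatov and Dalmau [3].** Let a relation be preserved by a fixed Mal'tsev operation. A *compact representation* is a subset of linear size with this property: whenever two tuples of the relation, possibly equal, agree before position $i$ and have entries $a,b$ there, so do two tuples of the subset. It generates the relation under the operation. It can be updated in polynomial time when a preserved constraint is imposed.

Imposing singletons tests membership, and truncating tuples represents a projection onto initial coordinates. Different coordinates may use different operations from a fixed finite list, as each of these algebras embeds in their product.

**Theorem 3** *Fix a finite set $K$, finitely many functions $\omega_u:K\to\mathbb F$, and finitely many nonnegative matrices $M_e\in\mathbb F^{K\times K}$, closed under transposition. For a simple graph $G$ with labelled vertices and edges, where reversing an edge transposes its matrix, let*

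$$S(G)=\sum_{\sigma:V(G)\to K}\ \prod_a\omega_{u(a)}(\sigma a)\prod_{\{a,b\}\in E(G)}M_{e(a,b)}(\sigma a,\sigma b).$$

*Then $S$ is computable in polynomial time or is #P-hard.*

*Proof.* Assume $S$ is not #P-hard. We cannot apply [4] directly, because each vertex weight occurs exactly once and weights may cancel.

*Step 1: simplification.* Remove isolated vertices, which contribute known factors. Give each vertex $a$ the list $L_a=K$, with its weights. A *move* at $a$ removes a state $s$ from $L_a$ for one of three reasons:

1. Its weight is zero.
2. Its row $M_{e(a,b)}(s,\cdot)$ vanishes on $L_b$ for some neighbor $b$.
3. Another $s'\in L_a$ has the same row on $L_b$ for every neighbor $b$. In this case the weight of $s$ is added to that of $s'$.

Moves preserve $S(G)$. Perform them until none is possible. An empty list gives $S(G)=0$, so assume there is none. The *shape* of $a$ consists of its label, its sequence of moves (reasons and states), and the final set of pairs $(e(a,b),L_b)$. There are finitely many shapes.

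Call two states of a final list *parallel* if their rows are proportional for each neighbor. This is an equivalence relation determined by the shape. Given a parallel class at each vertex, let $F_G$ be the total weight of the assignments within those classes. Transferring proportionality factors from edges to vertices writes $F_G$ as a product, with one factor per edge and one per vertex. So $F_G$ is easy to evaluate, and its values sum to $S(G)$. The supports of the factors do not depend on the scaling chosen.

*Step 2: two gadgets.* A *timing* of $G$ numbers its moves by increasing positive integers, not necessarily consecutive. The *sort* of a vertex is its shape together with the times of its moves. Fix finitely many timed graphs $G_1,\dots,G_l$. Each of their edges gives, in each direction, an *arc*: a label with the sorts of its two ends. A simple graph built from these sorts and arcs is *legal* if every vertex has an edge for every arc leaving its sort.

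In a legal graph the moves can be replayed in order of time. Adjacent vertices never move simultaneously, and a sort determines the list at each time. A move of kind 2 finds its witness by legality. A move of kind 3 is valid along each arc because it was valid along the edge that gave the arc.

So legal graphs can be evaluated on the final lists, which we use from now on. There, weights and rows are nonzero, and no two states of a sort have the same rows. Within a class, the vectors of proportionality factors, indexed by arcs, are therefore positive and distinct. Call the state with the lexicographically largest vector the *leader* of its class.

We claim that each sort has the following gadgets. The value of a gadget sums over its nonterminal vertices and omits the weights of the terminals.

- A legal graph with two nonadjacent terminals of that sort, whose matrix $\Gamma$ is invertible on the leaders.
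- For each arc $\alpha$ leaving the sort, a graph with one terminal, attached by a single $\alpha$-edge, whose value $f_\alpha$ is nowhere zero. Its other vertices satisfy the legality condition.

Let $\mathbf s=(s_1,\dots,s_p)$ list the leaders of the sort. As in [10], pass to a power: in every sort take $p$-tuples of states, multiplying weights and matrix entries. Merge tuples with equal rows, and delete those of total weight zero.

Tuples with equal rows are coordinatewise parallel and have equal products of proportionality factors. Hence a tuple of leaders is merged with no other, and survives. Every tuple is parallel to a tuple of leaders, so the survivors still have nonzero rows and remain distinguishable.

Apply Lemma 1 to the survivors of all sorts, with $b$ even and $v(s,r)=(1,(M_\alpha(s,r))_\alpha)$. Here $M_\alpha$ is 0 on the wrong sorts, and the first coordinate stands for the absence of an edge. Use reserved pairs to make the anchor legal. Specifically, for each $s$ and each arc $\alpha$ leaving its sort, choose $r$ with $M_\alpha(s,r)>0$. Join every $(s,i)$ to $(r,i+c \bmod b)$, using a different small offset $c>0$ for each pair $(s,\alpha)$.

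Add two terminals tied to $\mathbf s$. Make them legal by edges to other anchor vertices, with positive entries at the intended states. Expanding the functionals, and dropping terms with mismatched sorts, gives a linear combination of legal graphs.

Put the terminals at $\mathbf s$ and at a permutation $\pi$ of $\mathbf s$. The combination is zero unless $\pi$ is the identity. In that case it is positive, since the weights occur to the even power $b$ and the identity bijection contributes. A single graph has value $\prod_i\Gamma(s_i,s_{\pi(i)})$. Summing with the signs of the permutations shows that some graph has $\det\Gamma\neq0$ on the leaders.

For the second gadget, attach one untied terminal by an $\alpha$-edge to a copy of some $r$ with $M_\alpha(\mathbf s,r)>0$. The combination is positive at $\mathbf s$, so some graph has $\prod_if_\alpha(s_i)\ne0$. Within a class, $f_\alpha$ scales as the $\alpha$-rows do, so it is nowhere zero. This proves the claim.

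*Step 3: simulating constraints.* With $\alpha'$ the reverse of $\alpha$, define functions of classes by

$$\overline M_\alpha(s,r)=\frac{M_\alpha(s,r)}{f_\alpha(s)f_{\alpha'}(r)},\qquad w_d(\mathcal C)=\sum_{s\in\mathcal C}\omega(s)\prod_\alpha f_\alpha(s)^{d_\alpha},$$

where $\omega$ is the final weight. Each $F_{G_i}$ is a product of these functions, with $d$ the vector of degrees of a vertex. Let $\mathcal F$ be the finitely many functions so used, extended by zero to the disjoint union of the sets of classes. We reduce $\#\mathsf{CSP}(\mathcal F)$ to $S$.

Attaching copies of the second gadget, and using inversion, multiplies vertices by polynomially bounded integer powers of the $f_\alpha$. So we can evaluate legal graphs with matrices $\overline M_\alpha$ and vertex weights $w_d$ of our choice. In each sort fix a nowhere zero $w=w_d$. It exists because $d_1\gg d_2\gg\dots\gg1$ makes the leaders dominate.

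The first gadget gives an invertible matrix $\overline\Gamma$ on classes. Chains realize $\overline\Gamma(\operatorname{diag}(w)\overline\Gamma)^t$, and inversion gives $\operatorname{diag}(w)^{-1}$. Placing $t+1$ of these links in parallel and inverting again gives equality edges. Any vertex on an equality edge is legal in all the graphs evaluated.

A pendant vertex on an equality edge now supplies a factor $w_d$, and inversion supplies $w^{-1}$. Represent a variable by a vertex of weight $w$ with the factor $w^{-1}$. Represent a binary constraint by an edge between fresh equal copies of its variables. A variable with conflicting sorts makes the sum zero, and an unconstrained variable contributes a known factor. This completes the reduction.

*Step 4: one operation per shape.* Specialize the variables of $\mathbb F$ to rationals. Keep $\mathcal F$ defined, and keep nonzero all nonzero values in $\mathcal F$ and all nonzero entries and $2\times2$ minors of the $F_{G_i}^{[t]}$. The specialized problem reduces to $S$, so it is not #P-hard. By [4], each $F_{G_i}^{[t]}$ has at most $|K|$ nonzero rows up to proportionality. Also, there are Mal'tsev operations, one on the classes of each sort, such that for each $G=G_i$:

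$(*)$ they preserve the supports of the factors of $F_G$, the supports of all $F_G^{[t]}$, and all relations $\Omega_t$.

The operation from [4] does restrict to each sort, because each sort is a projection of the support of some $\overline M_\alpha$.

The finite family of graphs was arbitrary, and each sort admits finitely many operations. By compactness, one choice of operations satisfies $(*)$ for all timed graphs. For each shape, color the possible sets of move times by the operation chosen. By Ramsey's theorem, some infinite set of times is homogeneous for all shapes. Every graph can be timed within that set. Hence $(*)$ holds with operations that depend only on shapes.

*Step 5: the algorithm.* We adapt the elimination scheme of [4]. Write $F=F_G$. A compact representation of the support of $F$ comes from [3]. Suppose we can evaluate $F^{[t]}$ and have a compact representation of its support, assumed nonempty since otherwise $S(G)=0$.

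Project the support onto the first $t-1$ coordinates. On this projection $\Omega_t$ is a congruence with at most $|K|$ blocks. Start from the compact representation, and apply the operations to representatives of known blocks until no new block appears. This finds every block and the induced operation on blocks.

Append its block to each tuple of the representation, and add one such tuple for each block. The result compactly represents the graph of the quotient map, because the last coordinate is determined by the others. So we can find the block of any prefix.

For each block $c$, store a position $a_c$ where its rows are nonzero, and the ratio $\rho_c$ of the row sum to that entry. Then $F^{[t-1]}(x)=\rho_cF^{[t]}(x,a_c)$ on block $c$, and $F^{[t-1]}$ vanishes outside the blocks. This evaluation makes one recursive call. By $(*)$, the blocks with $\rho_c\ne0$ form a preserved set. Imposing it and projecting represents the support of $F^{[t-1]}$.

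Continue down to $F^{[1]}$ and sum. All stored quantities are partial sums or ratios of partial sums, so they have polynomial size. □

## 5 The Complexity of Two-Variable Networks

Consider a two-variable network with no relations of arity zero. A *type* $\tau$ assigns truth values to all atoms $X(x)$ and $X(x,x)$. A *table* $t$ assigns truth values to all atoms $X(x,y)$ and $X(y,x)$. Let $\pi_\tau$ and $\pi_t$ be the products of the probabilities of their root literals; these are positive in $\mathbb Q(\theta)$.

A conjunction of literals $I$ allows a set $u(a)$ of types at each individual, and a set $e(a,b)$ of tables at each pair. We refer to $I$ as a *labelling*.

A *system* is a finite set $K$ of states, with weights $\omega_\tau(s)\in\mathbb Q[\theta]$ and sets $T(s,r)$ of tables, where exchanging $s$ and $r$ exchanges $x$ and $y$. Put $\omega_u=\sum_{\tau\in u}\omega_\tau$ and $W_e(s,r)=\sum_{t\in e\cap T(s,r)}\pi_t$, and define

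$$Z_K(I)=\sum_{\sigma}\prod_a\omega_{u(a)}(\sigma a)\prod_{a<b}W_{e(a,b)}(\sigma a,\sigma b).$$

A system is *reduced* if:

- every $T(s,r)$ is nonempty, and every $T(s,s)$ contains a symmetric table;
- any $s\ne s'$ have $T(s,r)\ne T(s',r)$ for some $r$;
- every state has some nonzero weight.

The first part of the next lemma is the usual Skolemization of lifted inference [2, 21].

**Lemma 2** *There is a system $K_0$ with $\mathbb P_\theta(I)=Z_{K_0}(I)$. Moreover, $Z_{K_0}=\sum_Kc_KZ_K$, a finite sum over pairwise nonisomorphic reduced systems with nonzero integer coefficients.*

*Proof.* Name the quantified subformulas by fresh unary relations $A_i(x)\Leftrightarrow\exists y:\phi_i(x,y)$, with $\phi_i$ quantifier-free. Each interpretation of the roots then has exactly one expansion satisfying

$$\forall x\forall y:\phi(x,y)\qquad\text{and}\qquad\forall x:A_i(x)\to\exists y:\phi_i(x,y)\quad\text{for all } i.$$

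Here $\phi$ collects the definitions, now quantifier-free, and the implications $\phi_i(x,y)\to A_i(x)$. Expand each existential requirement as $1-[\forall y:\neg\phi_i]$.

Accordingly, a state consists of a type $\tau$, values of the $A_i$, and a set $\Lambda$ of indices whose $A_i$ is true. It must satisfy $\phi(x,x)$, and $\neg\phi_i(x,x)$ for $i\in\Lambda$. Its weight is $(-1)^{|\Lambda|}\pi_\tau$ for its own type, and 0 for other types. The set $T(s,r)$ contains the tables that satisfy $\phi$ in both directions, $\neg\phi_i(x,y)$ for $i\in\Lambda_s$, and $\neg\phi_i(y,x)$ for $i\in\Lambda_r$. This defines $K_0$. As there is no equality, $T(s,s)$ contains the symmetric table that copies the values $X(x,x)$.

A nonzero term uses a set of states on which all $T(s,r)$ are nonempty. Apply inclusion–exclusion to the maximal sets with this property. In each resulting system, repeatedly merge states with identical sets $T(s,\cdot)$, adding their weights, and delete states whose weights all vanish. Finally collect isomorphic systems. □

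We can now state the main result. Recall that two-variable networks have arity at most two and use neither equality nor named individuals.

**Theorem 4** *Let $\mathcal N$ be a two-variable network with coupled parameters and arbitrary rational intervals, and let queries and evidence be conjunctions of literals. Either $\mathsf{UP}(\mathcal N)$ and $\mathsf{POLY}(\mathcal N)$ are both solvable in polynomial time, or both are equivalent to #P under Turing reductions.*

*Proof.* By Proposition 1, it suffices to assume that $\mathsf{POLY}(\mathcal N)$ is not polynomial and show that $\mathsf{UP}(\mathcal N)$ is #P-hard.

For some values of the roots of arity zero, $\mathsf{POLY}$ remains nonpolynomial. Fix these values by evidence. Give each defined relation of arity zero a dummy argument. Lemma 2 now applies.

*Step 1: choosing a system.* Call a system in the expansion *hard* if $Z_K$ is not computable in polynomial time. At least one is hard. Among the hard systems, choose $K$ with the most states. Break ties by the largest $\sum_{s,r}|T(s,r)|$, and then by the largest *support*, the set of pairs $(\tau,s)$ with $\omega_\tau(s)\neq0$.

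For a root $X$, call its atoms $X(a)$ or $X(a,a)$ *frozen* if they have the same value in all types of the support. Call its atoms $X(a,b)$, with $a\neq b$, frozen if $X(x,y)$ has the same value in all tables of $K$. Adding the frozen values to a labelling does not change $Z_K$, so from now on all labellings include them. A pair about which nothing else is said is *blank*. Its matrix in $K$ is

$$W(s,r)=\sum_{t\in T(s,r)}\pi_t,$$

which is symmetric and positive.

*Step 2: padding.* Apply Lemma 1 to the hard systems, with no reserved pairs. Use $v(s,r)=(W_{\{t\}}(s,r))_t$, where $t$ ranges over the tables that respect the frozen values. Distinct vectors have distinct sets of nonzero coordinates, so the hypotheses hold. Label the copies of $s$ in the anchor by a fixed type $\tau$ with $\omega_\tau(s)\ne0$.

Fix a finite list of *groups* $g$, with pairs $(\tau_g,s_g)$ from the support and tables $t_{gg'}\in T(s_g,s_{g'})$, where $t_{gg}$ is symmetric. Arrange that every pair in the support occurs, and that every table of $K$ occurs between two distinct groups.

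Let $I$ be a labelling on $n$ individuals. Add the anchor, and add a *pad* with $k_g\in[m,2m]$ individuals in group $g$, where $m\ge n$ is chosen below. Give these individuals type $\tau_g$, tie them to $s_g$, and use the tables $t_{gg'}$ within the pad. Leave all remaining pairs blank.

Expanding the functionals gives a linear combination of labellings. The anchor contributes a constant number of terms. Each pad individual takes one of a constant number of patterns of tables toward the anchor, and members of a group are interchangeable. After collecting isomorphic terms there are only $m^{O(1)}$ labellings.

*Step 3: evaluating the padded labellings.* Let $J$ be one of them. We compute $\mathbb P_\theta(J)$ with an oracle for $\mathsf{UP}(\mathcal N)$.

In $Z_{K_0}(J)$, first sum over the states of the pad. The result depends only on the states of the anchor and on the number of individuals of $I$ in each state. So it is one of $n^{O(1)}$ polynomials. Each can be computed in time $m^{O(1)}$, by summing over state counts in the boundedly many classes of interchangeable pad individuals. The remaining factors have degree $O(n^2)$.

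Hence $\mathbb P_\theta(J)$ lies in a known space of dimension at most $L_0=n^{O(1)}$, a bound *independent of $m$*. By linear algebra we obtain a space $\mathcal V$, of dimension at most $L_0$ and with degrees at most $D_i$, that contains $p=\mathbb P_\theta(J)/\mathbb P_\theta(J_0)$.

Consider an imprecise root with $D_i\ge1$. There are two cases.

- It is binary and its atoms on distinct individuals are not frozen. Then the pad contains at least $m^2$ of its literals of each sign. Every unspecified atom involves $I$ or the anchor, so $D_i=O(nm)$. Take $R_i=m^2$.
- Only its atoms on one individual are not frozen. Then the pad contains at least $m$ of its literals of each sign, and $D_i\le n$. Take $R_i=m$.

In both cases $\sqrt{R_iR_j}/D_i=\Omega(\sqrt m/n)$. This exceeds $CL_0^2$ when $m$ is a large enough polynomial in $n$. Then (2) and Theorem 1 give $p$, and hence $\mathbb P_\theta(J)$.

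*Step 4: isolating $K$.* We can now evaluate the linear combination from Step 2. Subtract the contributions of the systems that are not hard. By Lemma 1, what remains is a sum over hard systems $K'$ and bijections $\psi:K\to K'$ preserving $v$.

By the first tie-breaking rule, $K'$ has no tables beyond those of $K$, so $\psi$ preserves $T$. Transport the weights of $K'$ to $K$ along $\psi$. The pad annihilates the term unless their support contains that of $K$. By the second rule, the two supports are then equal.

Collect equal weight functions, and call them $\omega^0=\omega,\omega^1,\dots$ Their coefficients are nonzero, because nonisomorphic systems cannot give the same weight function.

For an assignment $\sigma$ of states of $K$ to $I$, let $w_j(\sigma)$ be its term in $Z_K(I)$ under the weights $\omega^j$. Let $x_s(\sigma)=\prod_{a\in I}W(s,\sigma a)$. Up to a known nonzero factor, we have computed

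$$\sum_jc'_j\sum_\sigma w_j(\sigma)\prod_sx_s(\sigma)^b\prod_g\big(\omega^j_{\tau_g}(s_g)\,x_{s_g}(\sigma)\big)^{k_g},\tag{7}$$

with fixed $c'_j\ne0$. Each base ranges over $n^{O(1)}$ known nonzero values. Take $m$ larger than this number. Vandermonde interpolation in each $k_g$ then gives the coefficient of every vector of bases.

For $\nu\in\mathbb Z^K$ put $x_s(\nu)=\prod_rW(s,r)^{\nu_r}$. The image of the homomorphism $\nu\mapsto(x_s(\nu))_s$ is finitely generated and torsion-free. Identify it with $\mathbb Z^d$, and let $h:\mathbb Z^K\to\mathbb Z^d$ be the resulting surjection. Write $h(\sigma)$ for its value on the state counts of $\sigma$, and define

$$z(y)=\sum_{\sigma:\,h(\sigma)=y}w_0(\sigma).$$

Consider the vector of bases $(\omega_{\tau_g}(s_g)x_{s_g}(\nu))_g$. An index $j$ can contribute to it only if $\omega^j_\tau(s)=\omega_\tau(s)x_s(\nu^j)$ for all $\tau,s$, for some fixed $\nu^j\in\mathbb Z^K$. Such indices include $j=0$, and their vectors $h_j=h(\nu^j)$ are distinct. Since $W$ is symmetric,

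$$w_j(\sigma)=w_0(\sigma)\prod_rx_r(\sigma)^{\nu^j_r}.$$

So the coefficient of this vector in (7) is $\sum_j\beta_j\,z(h(\nu)-h_j)$, with known nonzero factors $\beta_j$ that depend on $h(\nu)$.

Let $h_*$ be the lexicographically least $h_j$. Taking $h(\nu)=y+h_*$ expresses $z(y)$ through values of $z$ at smaller arguments. Since $z$ vanishes outside a known set of polynomial size, we recover all its values in increasing order.

*Step 5: removing the blank pairs.* Define

$$\Pi(\nu)=\prod_{s<r}W(s,r)^{\nu_s\nu_r}\prod_sW(s,s)^{\nu_s(\nu_s-1)/2}.$$

Then $\Pi(\mu+\nu)=\Pi(\mu)\Pi(\nu)\prod_sx_s(\nu)^{\mu_s}$. So $\Pi$ is a homomorphism on $\ker h$, which is a direct summand of $\mathbb Z^K$. Extend it to a homomorphism $\chi$ on $\mathbb Z^K$. The same identity shows that $\Pi(\nu)/\chi(\nu)$ depends only on $h(\nu)$; call it $q(h(\nu))$.

Identify states with unit vectors, and take new variables $\zeta_1,\dots,\zeta_d$. Let $S$ be the sum in Theorem 3, with vertex weights $\omega_u(s)\chi(s)\zeta^{h(s)}$ and nonnegative matrices $W_e(s,r)/W(s,r)$. A blank pair contributes 1, so labellings correspond to simple graphs whose edges are the nonblank pairs. We have

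$$S(I)=\sum_y\frac{z(y)}{q(y)}\,\zeta^y,\qquad Z_K(I)=\sum_yz(y).$$

Thus $Z_K$ reduces to $S$. As $K$ is hard, $S$ is not polynomial, so it is #P-hard by Theorem 3. Steps 2–4 compute $S$ with an oracle for $\mathsf{UP}(\mathcal N)$. Hence $\mathsf{UP}(\mathcal N)$ is #P-hard. □

The problem $\mathsf{POLY}(\mathcal N)$ does not mention the intervals. So, for the networks in Theorems 2 and 4, the complexity of $\mathsf{UP}(\mathcal N)$ up to Turing reductions depends only on the definitions, the sharp values, and which roots are imprecise. For instance, the network of Proposition 2 is #P-hard for queries that are conjunctions, although every vertex of its box $\Theta$ is deterministic.

Arbitrarily little imprecision can also destroy tractability. Take unary roots $A,B,C$, with $A$ and $B$ sharp at $1/2$, and define

$$X(x)\Leftrightarrow A(x)\oplus B(x)\oplus C(x),\quad Y(x,y)\Leftrightarrow A(x)\oplus A(y),\quad Z(x,y)\Leftrightarrow B(x)\oplus A(y).$$

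If $C$ is sharp at $1/2$, inference is Gaussian elimination modulo 2. Now give $C$ any nondegenerate interval. Given a graph, use one individual per vertex and per edge, and observe $\neg X(e)$, $\neg Y(e,a)$ and $\neg Z(e,b)$ for each edge $e=ab$. The resulting polynomial counts the cuts of the graph by size, which is #P-hard [14]. By Theorem 4, so is $\mathsf{UP}(\mathcal N)$.

## 6 Conclusion

We have shown that, under coupled parameters and with conjunctions of literals as queries, every two-variable network in the sense of Section 2 has either polynomial or #P-hard inference. In both cases upper probabilities are exactly as hard as computing the full dependence of probabilities on the parameters. The same equivalence holds for all relativized first-order networks.

Several questions remain. Our proof gives no procedure for deciding on which side a network falls; the decidability of the Cai–Chen criterion [17] is a natural starting point. The dichotomy does not cover equality, counting quantifiers or decoupled parameters. Proposition 2 shows that one-literal queries need a classification of their own. Finally, lower probabilities are polynomial on the tractable side, by the argument of Proposition 1, but our hardness proof relies on maxima and does not apply to them.

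## References

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[2] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *Symposium on Principles of Database Systems*, 2015.

[3] A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM Journal on Computing*, 36(1), 2006.

[4] J.-Y. Cai and X. Chen. Complexity of counting CSP with complex weights. *Journal of the ACM*, 64(3), 2017. arXiv:1111.2384.

[5] J.-Y. Cai and A. Govorov. On a theorem of Lovász that hom(·, H) determines the isomorphism type of H. In *Innovations in Theoretical Computer Science*, 2020.

[6] İ. İ. Ceylan, A. Darwiche, and G. Van den Broeck. Open-world probabilistic databases. In *Principles of Knowledge Representation and Reasoning*, 2016.

[7] F. G. Cozman and D. D. Mauá. On the complexity of propositional and relational credal networks. In *International Symposium on Imprecise Probability: Theories and Applications*, 2015.

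[8] F. G. Cozman and D. D. Mauá. The complexity of Bayesian networks specified by propositional and relational languages. *Artificial Intelligence*, 262, 2018.

[9] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *Journal of the ACM*, 59(6), 2012.

[10] M. Dyer and D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM Journal on Computing*, 42(3), 2013.

[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

[12] E. Gribkoff, G. Van den Broeck, and D. Suciu. Understanding the complexity of lifted inference and asymmetric weighted model counting. In *Conference on Uncertainty in Artificial Intelligence*, 2014.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

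[14] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22(5), 1993.

[15] B. Kenig and D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. In *Symposium on Principles of Database Systems*, 2021.

[16] V. Kůla, Q. Kuang, Y. Wang, Y. Wang, and O. Kuželka. Tractable weighted first-order model counting with bounded treewidth binary evidence. arXiv:2511.09174, 2025.

[17] C. Liu and B. Meng. From block orthogonality to decidability in complex-weighted counting CSP. arXiv:2608.14845, 2026.

[18] L. Lovász. The rank of connection matrices and the dimension of graph algebras. *European Journal of Combinatorics*, 27(6), 2006.

[19] J. S. Provan and M. O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. *SIAM Journal on Computing*, 12(4), 1983.

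[20] J. M. Rojas. Some speed-ups and speed limits for real algebraic geometry. *Journal of Complexity*, 16(3), 2000.

[21] G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. In *Principles of Knowledge Representation and Reasoning*, 2014.
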